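\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RED}{\mathtt{R}}
\newcommand{\BLUE}{\mathtt{B}}
\newcommand{\piH}{\pi_{\mathtt{H}}}
\newcommand{\piT}{\pi_{\mathtt{T}}}
\newcommand{\piU}{\pi_{\mathtt{U}}}

\title{Equilibria of the Assortative Mixing Game:\\
A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two groups share a growing social network, and each decides how strongly its
newcomers favor their own kind. Suppose that a group gives weight $\gamma$ to
its total degree and weight $1-\gamma$ to the number of links between the
groups. Must the groups then settle on extreme behavior? The main theorem of
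Avin, Daltrophe, Lotker and Peleg (2017) says so: it asserts that perfect
homophily is the only Nash equilibrium for $\gamma>1/2$, that perfect
heterophily is the only one for $\gamma<1/2$, and that these are the only two
for $\gamma=1/2$.

We prove the first assertion, for every time horizon, by a one-paragraph
coupling. The other two are false as stated, and we correct them. For
$\gamma=1/2$ the same coupling finds all the equilibria, and there is a
continuum of them. For $\gamma<1/3$ we prove that perfect heterophily is the
only equilibrium in the infinite-horizon limit and at all sufficiently large
horizons. The constant $1/3$ is optimal in the limit game, where we also
characterize the threshold for each ratio of group sizes. Uniqueness for
$\gamma<1/3$ at the remaining finite horizons is left open.
\end{abstract}

\section{Introduction}

A group is \emph{homophilic} if its members prefer to form ties with one
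another, and \emph{heterophilic} if they prefer outsiders. Can self-interest
account for these preferences? Avin, Daltrophe, Lotker and Peleg~\cite{ADLP}
posed this question as a game between a red and a blue population in a
preferential attachment network that grows for $t$ steps. Each population
chooses its bias. Its payoff combines its total degree, with weight $\gamma$,
and the size of the red--blue cut, with weight $1-\gamma$. Their main
theorem~\cite[Theorem~5]{ADLP} makes three assertions, for every ratio of
population sizes.
\begin{enumerate}
\item[(A)] If $\gamma>1/2$, the only equilibrium is perfect homophily.
\item[(B)] If $\gamma<1/2$, the only equilibrium is perfect heterophily.
\item[(C)] If $\gamma=1/2$, these two profiles are the only equilibria. The
first is stable and the second is unstable.
\end{enumerate}

Our aim is a simpler proof. However, the theorem cannot be proved as it stands:
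(B) and (C) have counterexamples, both for finite $t$ and in the limit
$t\to\infty$. We therefore prove (A) in full, together with corrected forms of
(B) and (C).

Most of the argument rests on one observation. If the red population becomes
more homophilic while all random choices are kept fixed, then its total degree
is at least as large at every step. This gives (A). It also shows that for
$\gamma=1/2$ and $t\ge2$ the equilibria are perfect heterophily and \emph{all}
profiles in which at least one player is perfectly homophilic. For finite $t$,
neither conclusion needs a fixed point or a convergence theorem.

For $\gamma<1/2$, perfect heterophily is always an equilibrium. One application
of the Cauchy--Schwarz inequality shows that it is the only equilibrium of the
limit game when $\gamma<1/3$, and this carries over to all sufficiently large
$t$. The bound is sharp: for populations of equal size and $\gamma=1/3$,
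unbiased mixing is an equilibrium of the limit game. The corrected statement is
Theorem~\ref{thm:main}. Examples~\ref{ex:limit} and~\ref{ex:finite} and
Theorem~\ref{thm:threshold} describe the failure of (B), and are not needed for
its proof.

\section{Related work}

Preferential attachment is due to Barab\'asi and Albert~\cite{BA}, and the
biased two-population model to Avin et al.~\cite{glass}. From~\cite{ADLP} we
take the game, its description as an urn, the expression of payoffs through
same-color attachments, and the plan of proving monotonicity in the strategies.
That paper locates the limiting degree share by a case analysis of the Sturm
sequence of a cubic, and obtains finite-time monotonicity from a chain of lemmas
on stochastic orders. We need neither, and we assume none of its results. We
know of no other proof, and no earlier correction, of its main theorem.

Our probabilistic tools are standard. Coupling by common uniform variables is a
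textbook method~\cite{Lindvall}. Jordan~\cite[Proposition~4]{Jordan} proved that
degree shares converge for any finite number of types, using a convex Lyapunov
function. Identity~\eqref{eq:log} below is the two-type case of his computation.
We combine it with the mean-square recursion of Robbins and Monro~\cite{RM} to
make the convergence uniform in the strategies.

Other games of segregation use different network models. Luo, Nettasinghe and
Krishnamurthy~\cite{LNK} show that rewards for cross-community links can
mitigate segregation in a directed block model. Bullinger, Lenzner and
Melnichenko~\cite{BLM} study pairwise stable networks of homophilic agents.

\section{Network and Game Model}

\subsection{Biased Preferential Attachment Model}

Fix $0<r<1$, and put $s=1-r$ and $\mu=\min(r,s)$. A \emph{profile} is a pair
$\pi=(x,y)\in[0,1]^2$. Its entries are called $\rho_\RED$ and $\rho_\BLUE$
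in~\cite{ADLP}.

\begin{definition}[BPA model \cite{glass,ADLP}]
Start from a single red--blue edge. At each step a new vertex arrives, which is
independently red with probability $r$ and blue with probability $s$. It samples
existing vertices, with probabilities proportional to their degrees, until it
accepts one, and then links to that vertex. A red newcomer accepts a red vertex
with probability $x$ and a blue one with probability $1-x$. A blue newcomer
accepts a blue vertex with probability $y$ and a red one with probability $1-y$.
\end{definition}

Perfect homophily is $\piH=(1,1)$, perfect heterophily is $\piT=(0,0)$, and
unbiased mixing is $\piU=(\frac12,\frac12)$. A profile is \emph{interior} if it
lies in $(0,1)^2$. Each statement about red has a counterpart for blue, obtained
by exchanging the colors, which we use freely.

\subsection{Evolving Heterogeneous Network Games}

The red player chooses $x$ and the blue player chooses $y$. Let $d_t(\RED)$ be
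the total red degree and $\phi_t$ the number of red--blue edges after $t\ge1$
steps. For $0\le\gamma\le1$, red's payoff is
\[
U_t(\RED)=\frac{\E[\gamma\, d_t(\RED)+(1-\gamma)\phi_t]}{2(t+1)},
\]
and blue's is defined likewise. Let $a_t$ and $b_t$ be the expected numbers of
red--red and blue--blue edges, each divided by $t$. Since there are $t+1$ edges,
$\E d_t(\RED)=t+1+t(a_t-b_t)$ and $\E\phi_t=t+1-t(a_t+b_t)$. Writing
$c=1-2\gamma$, we get $U_t(\RED)=\frac12-\frac{t}{2(t+1)}(b_t+ca_t)$. Thus
\begin{equation}\label{eq:cost}
\text{red minimizes the cost } b_t+ca_t,\qquad
\text{blue minimizes the cost } a_t+cb_t .
\end{equation}
The \emph{limit game}, $t=\infty$, uses the limits of these costs, which exist
by~\eqref{eq:limit} below. The potential functions examined in~\cite{ADLP} are
one minus these limiting costs.

A \emph{Nash equilibrium} is a profile in which each strategy is a best reply to
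the other. Stability is defined in~\cite{ADLP} by two conditions on small
unilateral deviations:
\begin{enumerate}
\item[(i)] the strategy of the other player remains a best reply;
\item[(ii)] the deviating player is strictly worse off.
\end{enumerate}
An equilibrium is called stable there if both hold, and unstable if only (ii)
holds. We call an equilibrium \emph{weakly stable} if (i) holds for all
sufficiently small deviations of either player. This amounts to replacing
``strictly worse off'' by ``no better off'' in (ii).

\section{Degree Maximization Game}

We first examine how the degrees respond to the strategies. This settles the
game with $\gamma=1$, and with it the whole range $\gamma>1/2$.

\paragraph{An urn process.}
Regard the endpoints of the edges as colored balls, and let
$\alpha_n=d_n(\RED)/(2n+2)\in(0,1)$ be the fraction of red balls after $n$
steps. For $0\le\rho\le1$ and $0<z<1$ put
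\[
f(\rho,z)=\frac{\rho z}{\rho z+(1-\rho)(1-z)} .
\]
Conditioning on acceptance shows that the next newcomer links to its own color
with probability $f(x,\alpha_n)$ if it is red, and $f(y,1-\alpha_n)$ if it is
blue. Hence
\begin{equation}\label{eq:ab}
a_t=\frac rt\sum_{n=0}^{t-1}\E f(x,\alpha_n),\qquad
b_t=\frac st\sum_{n=0}^{t-1}\E f(y,1-\alpha_n).
\end{equation}
The function $f$ increases strictly in $\rho$, from $f(0,z)=0$ to $f(1,z)=1$.
It is nondecreasing in $z$, and strictly increasing if $0<\rho<1$, because
\begin{equation}\label{eq:df}
\frac{\partial f}{\partial z}
=\frac{\rho(1-\rho)}{(1-\rho+(2\rho-1)z)^2}=\frac{f(1-f)}{z(1-z)} .
\end{equation}

\paragraph{Convergence of expectations.}
This part is used only for the statements about $t=\infty$ and large $t$. If $N$
is the number of red balls added at step $n+1$, then
$\alpha_{n+1}-\alpha_n=(N-2\alpha_n)/(2n+4)$ and
$\E[N-2\alpha_n\mid\alpha_n]=h(\alpha_n)$, where
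\[
h(z)=1+rf(x,z)-sf(y,1-z)-2z .
\]

\begin{lemma}\label{lem:conv}
The function $h$ has a unique zero $\alpha$ in $(0,1)$. This zero lies in
$[\frac r2,\frac{1+r}2]$, is continuous in $(x,y)$, and is strictly increasing
in $x$. Moreover, $\E(\alpha_n-\alpha)^2\to0$ uniformly in $(x,y)$.
\end{lemma}

\begin{proof}
Since $r\le h(z)+2z\le1+r$, there is a zero $\alpha$ in the stated interval.
Write $h(z)=(r-z)+r[f(x,z)-z]-s[f(y,1-z)-(1-z)]$ and divide by $z(1-z)$:
\begin{equation}\label{eq:log}
\frac{h(z)}{z(1-z)}=\frac rz-\frac s{1-z}
+\frac{r(2x-1)}{1-x+(2x-1)z}+\frac{s(1-2y)}{y+(1-2y)z}.
\end{equation}
The last two terms are nonincreasing in $z$. Subtracting the same identity at
$z=\alpha$ therefore gives
\begin{equation}\label{eq:drift}
(z-\alpha)h(z)\le-(z-\alpha)^2
\Big(\frac{r(1-z)}{\alpha}+\frac{sz}{1-\alpha}\Big)\le-\mu(z-\alpha)^2 .
\end{equation}
So $h$ is positive to the left of $\alpha$ and negative to the right, and
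$|z-\alpha|\le|h(z)|/\mu$. As $h(z)$ is continuous in $(x,y)$ and strictly
increasing in $x$, the same follows for $\alpha$.

Let $e_n=\E(\alpha_n-\alpha)^2\le1$. By~\eqref{eq:drift} and
$|N-2\alpha_n|\le2$,
\[
e_{n+1}\le\Big(1-\frac{\mu}{n+2}\Big)e_n+\frac1{(n+2)^2}.
\]
For $\varepsilon>0$ and $n\ge1/(\mu\varepsilon)$ this implies
$e_{n+1}-\varepsilon\le(1-\frac\mu{n+2})(e_n-\varepsilon)$. Since
$\prod_n(1-\frac\mu{n+2})=0$, we get $e_n\to0$ uniformly.
\end{proof}

Put $p=f(x,\alpha)$ and $q=f(y,1-\alpha)$. The function $f$ is bounded, and
uniformly continuous when $z$ stays away from $0$ and $1$. Hence, uniformly in
the profile,
\begin{equation}\label{eq:limit}
a_t\to a_\infty=rp,\qquad b_t\to b_\infty=sq,\qquad\text{where}\quad
2\alpha-1=rp-sq .
\end{equation}

\paragraph{Existence of a Nash equilibrium.}
The next lemma is the core of the argument.

\begin{lemma}\label{lem:mono}
Fix $y$ and $1\le t\le\infty$. As a function of $x$, $a_t$ is strictly
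increasing and vanishes at $x=0$, while $b_t$ is nonincreasing. If
$y\in\{0,1\}$, then $b_t$ is constant. If $0<y<1$ and $t\ge2$, then $b_t$ is
strictly decreasing.
\end{lemma}

\begin{proof}
Run the urns for all values of $x$ with the same arrival colors and the same
independent uniform variables $\xi_n\in(0,1)$. At step $n+1$, let the number of
new red balls be
\[
1+\mathbf 1\{\xi_n<f(x,\alpha_n)\}\ \text{ for a red arrival},\qquad
1-\mathbf 1\{\xi_n<f(y,1-\alpha_n)\}\ \text{ for a blue one}.
\]
Both expressions are nondecreasing in $x$ and in $\alpha_n$. By induction, every
$\alpha_n$ is nondecreasing in $x$. Also, raising $x$ to $x'$ strictly raises
$\alpha_1$ with probability $r(x'-x)>0$. The claims for finite $t$ can now be
read off~\eqref{eq:ab}. For $t=\infty$ they follow from~\eqref{eq:limit}, since
$\alpha$ is strictly increasing in $x$.
\end{proof}

If $\gamma>1/2$ then $c<0$, so red's cost $b_t+ca_t$ is strictly decreasing in
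$x$, whatever $y$ is. This proves assertion (A).

\begin{theorem}\label{thm:degree}
For $\gamma>1/2$ and $1\le t\le\infty$, perfect homophily is a strictly dominant
strategy for each player.
\end{theorem}

\section{Utility Maximization Game}

We now state and prove the corrected form of~\cite[Theorem~5]{ADLP}.

\begin{theorem}\label{thm:main}
Let $0<r<1$ and $1\le t\le\infty$.
\begin{enumerate}
\item If $\gamma>1/2$, then $\piH$ is the only Nash equilibrium.
\item
\begin{enumerate}
\item If $\gamma<1/2$, then $\piT$ is a Nash equilibrium, both players strictly
prefer it to every other profile, and any other equilibrium is interior.
\item If $\gamma<1/3$, then $\piT$ is the only Nash equilibrium for $t=\infty$
and for all $t$ beyond some $t_0(r,\gamma)$.
\end{enumerate}
\item If $\gamma=1/2$ and $t\ge2$, then the Nash equilibria are $\piT$ and all
profiles with $x=1$ or $y=1$. Exactly one of them, $\piH$, is weakly stable.
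Condition {\rm(ii)} fails at each of them.
\end{enumerate}
\end{theorem}

In the omitted case $\gamma=1/2$, $t=1$, the costs are $sy$ and $rx$, so every
profile is an equilibrium.

\begin{proof}
Part 1 follows from Theorem~\ref{thm:degree}.

\smallskip\noindent
$\gamma<1/2$: Here $c>0$, so both costs vanish at $\piT$ and are positive
elsewhere. By Lemma~\ref{lem:mono}, the only best reply to $0$ or to $1$ is $0$.
Hence $\piT$ is the only equilibrium that is not interior, which proves 2(a).

Now let $t=\infty$ and fix $y$. By~\eqref{eq:limit},
$a_\infty=b_\infty+2\alpha-1$, so red's cost is $\psi(\alpha)$, where
\begin{equation}\label{eq:psi}
\psi(z)=(1+c)\,s f(y,1-z)+c(2z-1).
\end{equation}
As $x$ increases, $\alpha$ increases strictly and continuously. At an interior
equilibrium we therefore have $\psi'(\alpha)=0$. By~\eqref{eq:df}, this
condition and its blue counterpart read
\begin{equation}\label{eq:foc}
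sq(1-q)=rp(1-p)=k\,\alpha(1-\alpha),\qquad\text{where}\quad
k=\frac{2c}{1+c}=\frac{1-2\gamma}{1-\gamma}.
\end{equation}
The first equality turns $2\alpha-1=rp-sq$ into
$2\alpha-1=rp(2p-1)-sq(2q-1)$. Since $rp^2+sq^2\le1$, the Cauchy--Schwarz
inequality gives
\[
1-4\alpha(1-\alpha)=(2\alpha-1)^2\le r(2p-1)^2+s(2q-1)^2
=1-8k\,\alpha(1-\alpha).
\]
Thus $k\le1/2$, that is, $\gamma\ge1/3$. This proves 2(b) for $t=\infty$, and
Lemma~\ref{lem:large} below transfers it to large $t$.

\smallskip\noindent
$\gamma=1/2$: Red's cost is $b_t$. By Lemma~\ref{lem:mono}, every strategy is a
best reply to $0$ and to $1$, and the only best reply to any other strategy is
$1$. This gives the list of equilibria. In each of them some player uses $0$ or
$1$. The opponent can then deviate at no loss, so (ii) fails. If instead that
player deviates slightly, the opponent's only best reply becomes $1$. So (i)
fails at $\piT$, at $(1,y)$ for $y<1$ and at $(x,1)$ for $x<1$, and it holds at
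$\piH$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $\gamma<1/2$. If $\piT$ is the only equilibrium of the limit game, then it
is the only equilibrium for all sufficiently large $t$.
\end{lemma}

\begin{proof}
Suppose that $(x_t,y_t)\ne(0,0)$ is an equilibrium for infinitely many $t$. The
costs converge uniformly to continuous limits, so every limit point of this
sequence is an equilibrium of the limit game. Hence $(x_t,y_t)\to(0,0)$. Neither
player gains by switching to $0$, and adding these two inequalities gives
\begin{equation}\label{eq:dev}
(1+c)\big(a_t(x_t,y_t)+b_t(x_t,y_t)\big)\le a_t(x_t,0)+b_t(0,y_t).
\end{equation}
We claim that $a_t=(1+o(1))rx_t$, and symmetrically $b_t=(1+o(1))sy_t$, along
\emph{any} sequence of profiles $(x_t,y_t)\to(0,0)$. Dividing~\eqref{eq:dev} by
$rx_t+sy_t$ then yields $1+c\le1$, a contradiction.

By~\eqref{eq:ab}, $a_t=rx_t\,\E g(x_t,\alpha_J)$, where $J$ is an independent
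uniform index in $\{0,\dots,t-1\}$ and
\[
g(x,z)=\frac{z}{xz+(1-x)(1-z)}\le\frac1{1-z}.
\]
Since $\alpha=1/2$ at $\piT$, Lemma~\ref{lem:conv} gives $g(x_t,\alpha_J)\to1$
in probability. It remains to check uniform integrability. The number $X$ of
blue arrivals in $n$ steps is binomial with parameters $n$ and $s$, and
$1-\alpha_n\ge(X+1)/(2n+2)$. Therefore
\[
\E\frac1{(1-\alpha_n)^2}\le\E\frac{8(n+1)^2}{(X+1)(X+2)}
=\frac{8(n+1)}{(n+2)s^2}\sum_{j=0}^n\binom{n+2}{j+2}s^{j+2}r^{n-j}
\le\frac8{s^2}.\qedhere
\]
\end{proof}

\paragraph{Interior equilibria.}
Part 3 of Theorem~\ref{thm:main} refutes (C). We now turn to (B). The argument
in~\cite{ADLP} takes the direct effect of $x$ on red--red edges to outweigh its
indirect effect on blue--blue edges. But in~\eqref{eq:cost} the first effect is
weighted by $c$, which is small when $\gamma$ is near $1/2$.

\begin{example}\label{ex:limit}
Let $t=\infty$, $r=1/2$ and $\gamma=1/3$, so that $c=1/3$. Against $y=1/2$ we
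have $b_\infty=(1-\alpha)/2$ and, by~\eqref{eq:limit},
$a_\infty=(3\alpha-1)/2$. Red's cost $b_\infty+a_\infty/3$ equals $1/3$ for
every $x$. By symmetry, $\piU$ is an equilibrium.
\end{example}

\begin{example}\label{ex:finite}
Let $t=2$, $r=1/2$ and $\gamma=188/401$, so that $c=25/401$. The share
$\alpha_1$ is $3/4$ with probability $x/2$, is $1/4$ with probability $y/2$, and
is $1/2$ otherwise. By~\eqref{eq:ab},
\[
4a_2(x,y)=2x+\frac{x^2(1-x)}{1+2x}-\frac{xy(1-x)}{3-2x},\qquad
b_2(x,y)=a_2(y,x).
\]
Expanding shows that red's cost $C(x)$ against $y=3/4$ satisfies
\[
C(x)-C(\tfrac34)
=\frac{c\,(4x-3)^2(100x^2-24x+11)}{3200\,(1+2x)(3-2x)}\ge0
\qquad(0\le x\le1).
\]
By symmetry, $(\frac34,\frac34)$ is an equilibrium.
\end{example}

In the limit game such equilibria occur for every $r$, and we can say exactly
when.

\begin{theorem}\label{thm:threshold}
For each $0<r<1$ there is a number $\gamma^*(r)$, given by~\eqref{eq:star}, such
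that for $\gamma<1/2$ the profile $\piT$ is the only equilibrium of the limit
game if and only if $\gamma<\gamma^*(r)$. It satisfies
\[
\frac13\le\gamma^*(r)\le\frac{1-\mu}{2-\mu}<\frac12 .
\]
Moreover, $\gamma^*(1/2)=1/3$, and $\gamma^*(r)\to1/2$ as $\mu\to0$.
\end{theorem}

\begin{proof}
Assume $r\le s$. By~\eqref{eq:df}, the function $\psi$ in~\eqref{eq:psi} is
convex if $y\le1/2$ and strictly concave if $1/2<y<1$. So an interior profile is
an equilibrium exactly when~\eqref{eq:foc} holds and $x,y\le1/2$. The latter
condition is equivalent to $p\le\alpha\le1-q$. Every $(p,q)\in(0,1)^2$ comes
from exactly one interior profile: put $\alpha=(1+rp-sq)/2$ and solve
$f(x,\alpha)=p$ and $f(y,1-\alpha)=q$. We may therefore work with $(p,q)$.

An equilibrium has $q\le1/2$. Otherwise $p\le\alpha\le1-q<1/2$, and
$rp(1-p)=sq(1-q)$ forces $r=s$ and $p=\alpha=1-q$. Then~\eqref{eq:limit} gives
$\alpha=1/2$, a contradiction. Thus $q$ is the smaller root of
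$sq(1-q)=rp(1-p)$, and we set
\[
q(p)=\frac12-\frac12\sqrt{1-\frac rs+\frac rs(2p-1)^2},\qquad
\alpha(p)=\frac{1+rp-sq(p)}2 .
\]
The function $q(p)$ is concave and at most $\min(p,1-p)$. It follows that
$sq=rp(1-p)/(1-q)\le rp$, so $\frac12\le\alpha(p)\le\frac{1+r}2$. The condition
$\alpha\le1-q$ reads $q+r(p+q)\le1$, and always holds. The function
$p-\alpha(p)$ is continuous, concave, nonpositive on $[0,\frac12]$ and positive
at $1$. So the condition $p\le\alpha$ reads $p\le p^*$, for some
$p^*\in[\frac12,1)$.

Hence an interior equilibrium exists exactly when $k$ is a value of
\[
K(p)=\frac{rp(1-p)}{\alpha(p)(1-\alpha(p))},\qquad 0<p\le p^* .
\]
This function is continuous and positive, and tends to $0$ as $p\to0$, so its
range is an interval $(0,k^*]$. Since $k$ decreases with $\gamma$, the threshold
is
\begin{equation}\label{eq:star}
\gamma^*(r)=\gamma^*(1-r)=\frac{1-k^*}{2-k^*},\qquad
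k^*=\max\{K(p):0<p\le\alpha(p)\}.
\end{equation}
Finally, $k^*\ge K(\frac12)\ge r$, while $k^*\le1/2$ by
Theorem~\ref{thm:main} and $k^*\le r/(1-r^2)$ by the bounds on $\alpha(p)$. The
remaining claims follow.
\end{proof}

\section{Discussion}

A single coupling shows that the game does change character at $\gamma=1/2$, as
claimed in~\cite{ADLP}. Above this value perfect homophily is dominant. Below it
perfect heterophily is the best profile for both players, so at every horizon it
is the only profile from which neither one player nor the two together can
profitably deviate. In this sense (B) survives for all $\gamma<1/2$. With
unilateral deviations alone, partial mixing can also be an equilibrium. In the
limit game, a regulator who wants perfect heterophily to be the only equilibrium
must choose $\gamma<\gamma^*(r)$, and this threshold depends on the sizes of the
populations.

One part of (B) remains unsettled. We have not determined the range of
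uniqueness at each finite horizon, and Lemma~\ref{lem:large} gives no explicit
value of $t_0$. In particular, we do not know whether $\piT$ is the only
equilibrium for $\gamma<1/3$ at \emph{every} finite $t$.

\end{document}
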